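# The Exact Number of Control Switches Needed to Avoid Unmapped Moving Obstacles in Open Space

Claude

*Autonomous unpublished manuscript*

**Abstract**—Barrier-function methods for unmapped environments often smooth every discrete choice out of the controller. We determine how many discrete choices safety requires. A robot in $\mathbb R^d$, $d\ge2$, must avoid for all time at most $M$ balls that move with speed at most $\bar v$ and start outside its finite sensing range. It has no goal to reach. Its controller may use memory and time variation, but between switches the motion must depend continuously on the obstacle paths. We prove that every safe controller switches at least $M-1$ times in some scenario with constant-velocity obstacles, whatever the dynamics and actuation. We then construct a safe controller that never switches more than $M-1$ times. It uses periodic omnidirectional line-of-sight scans, and it requires that the robot can track references of some speed $V>\bar v$ with bounded error and that the range is large enough. A range quadratic in $M$ suffices if $V\ge10M\bar v$. If the obstacles instead start far away at known positions, and the robot's top speed is $V$, then the worst-case count falls to order $M(\bar v/V)^{d-1}$, up to rounding. Finally, for $M\ge2$ distant obstacles and unlimited sensing, the smallest library of continuous controllers that always contains a safe member has size $M$ for even $d$ and $M+1$ for odd $d$.

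## I. Introduction

Robots that share space with people or vehicles must avoid obstacles that appear on no map. Control barrier functions [2] are a common tool for this task, and recent work builds them online from range data [1], [3], [4]. Smoothness is a recurring design aim. For example, Safari and Hoagg [1] combine recent scans through a soft maximum and a homotopy in time, which yields a closed-form feedback for any relative degree. However, their safety theorem rests on a nondegeneracy assumption whose characterization they leave open. Conditional guarantees of this kind are common [5].

The simulations in [1] suggest that the difficulty is real. The collision frequency rises from 1.8% with 5 moving obstacles to 32.2% with 15. From 8 obstacles onward, it stays between 0.27% and 0.32% per *pair* of obstacles. This prompts a question that precedes any choice of barrier function: how much discontinuity does safety need?

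Continuity is known to have a cost. Fixed-point arguments defeat continuous evasion strategies in some differential games [6], [7], including the lion-and-man game in a disk [8, Theorem 7]. Continuous systems cannot always make a discrete decision in bounded time [9], which motivates hybrid control for passing an obstacle [10]. Brockett-type conditions restrict which sets admit continuous safe feedback [11], [12]. However, these results do not count the discontinuities that are needed.

Discontinuities are counted in the theory of topological complexity [13]–[16]. In particular, [15] counts the continuous rules needed to plan a motion among static obstacles. However, that planner receives the whole scene and a destination. A robot that only has to stay safe may stop or retreat, and it makes its decisions online.

On the constructive side, Chernous'ko [17] showed that a faster point can evade any finite number of pursuers, using maneuvers on geometrically decreasing scales. A recent strategy for a linear game bounds the number of close approaches by $M(M+1)/2$ [18]. Neither result shows that its number of decisions is necessary.

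This article's main result gives the exact count for $M$ unmapped balls in open space of dimension $d\ge2$. With any finite sensing range, every safe controller makes at least $M-1$ switches in the worst case (Theorem 1). This many suffice if the robot can track references faster than the obstacles and has enough range (Theorem 2). The construction uses the nested scales of [17], together with a change of coordinates that removes each obstacle from consideration after one switch.

Two further results concern the same robots and obstacles that start far away. For a robot of top speed $V$, a map of the initial positions reduces the count by a factor of order $(\bar v/V)^{d-1}$, up to rounding, and unlimited sensing does not improve this order (Theorem 3). With unlimited sensing, we also find the exact number of continuous controllers needed in a library (Theorem 4). The constructions apply to both robot models used for control design in [1], under any positive input bounds.

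## II. Notation

Throughout, $d\ge2$. The Euclidean norm is $\|\cdot\|$, the unit sphere in $\mathbb R^d$ is $\mathbb S$, and the closed ball of radius $s$ about the origin is $\mathcal B(s)$. We use the elementary inequalities

$$\sqrt{A^2+B^2}\ge\sqrt{1-\mu^2}\,A+\mu B,\qquad \mu\in[0,1],\tag{1}$$

$$\left\|\frac{x}{\|x\|}-\frac{x'}{\|x'\|}\right\|\le\frac{2\|x-x'\|}{\|x\|},\qquad x,x'\ne0.\tag{2}$$

The topological facts that we use can be found in [19].

## III. A Degree Argument and a Gradual Half Turn

The first proposition concerns one parked obstacle and a second obstacle that approaches it from an arbitrary direction. Both propositions in this section are proved in the Appendix.

**Proposition 1.** Let $\rho,\tau>0$, $c\in\mathbb R^d$, and $D>\|c\|$. Let $y^e(t)$ and $q^e(t)$ be continuous in $(e,t)\in\mathbb S\times[0,\tau]$, with

$$q^e(0)=0,\qquad y^e(0)=c+De,\qquad \|y^e(\tau)-c\|\le2\rho .$$

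Then, for some $(e,t)$, the point $q^e(t)$ is within distance $\rho$ of $c$ or of $y^e(t)$.

The second tool is a logarithmic-spiral map of the type studied by John [20]. Fix orthonormal vectors $a,a^\perp$. Let $Q_\theta$ rotate their plane by the angle $\theta$ and fix its orthogonal complement. For $\varepsilon>0$, let $K\triangleq\exp(\pi/\varepsilon)$, and define

$$H(z)\triangleq Q_{\theta(\|z\|)}z,\qquad
\theta(s)\triangleq\begin{cases}\pi,&s\le1,\\ \pi-\varepsilon\log s,&1\le s\le K,\\0,&s\ge K.\end{cases}\tag{3}$$

**Proposition 2.** The following statements hold:

(a) $H$ is a norm-preserving bijection and is the identity outside $\mathcal B(K)$.

(b) For all $z\in\mathcal B(1)$, $a^{\rm T}H^{-1}(z)=-a^{\rm T}z$.

(c) $H$ and $H^{-1}$ are $(1+\varepsilon)$-Lipschitz.

Thus, $H$ exchanges front and back near the origin while changing all speeds by an arbitrarily small factor.

## IV. Problem Formulation

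The robot has position $q(t)\in\mathbb R^d$, with $q(0)=0$. Obstacle $i$ is a closed ball of radius $\rho_0\in(0,\rho]$ whose center $y_i(t)$ is $\bar v$-Lipschitz, where $\bar v>0$. A *collision* occurs if $\|q(t)-y_i(t)\|\le\rho$. Obstacles may overlap; Remark 1 treats the case where they cannot. A *point of an obstacle* is a point $n(t)$ that translates with it.

Let $\bar r<\infty$ be the sensing range. A *scenario* is a list $y$ of at most $M$ obstacle paths with $\|y_i(0)\|>\bar r+\rho$. A *controller* assigns to each scenario a continuous path $q(\cdot\,;y)$ that the robot can execute, and a set of positive *switching times*. It is *safe* if no scenario has a collision.

Scenarios $y$ and $y'$ are *indistinguishable up to time $s$* if they coincide on $[0,s]$ after we delete from each the obstacles whose centers stay farther than $\bar r+\rho$ from $q(t;y)$ for all $t\in[0,s]$. We require the following of a controller:

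**(C1)** Scenarios that are indistinguishable up to time $s$ have the same robot path and the same switching times on $[0,s]$.

**(C2)** Let $y^p$ be a family of scenarios, jointly continuous in time and in a parameter $p$ from a compact set $P$. Suppose that its members are indistinguishable up to time $s$, and that none has a collision in $[0,\tau]$ or a switch in $(s,\tau]$. Then $q(t;y^p)$ is continuous on $P\times[0,\tau]$.

Condition (C1) expresses causality and finite range. It allows unlimited memory and complete knowledge of the obstacles within range. Condition (C2) says that the motion depends continuously on the data between switches.

**Example 1.** Consider a hybrid controller whose closed-loop flow in each mode is locally Lipschitz and is driven by measurements that vary continuously with the scene. Then (C2) holds with the jumps as switches.

**Example 2.** Consider a sampled-data program that updates its memory and commands from such measurements, with a plant that responds continuously. Call a sampling instant a switch if the update map is discontinuous at the argument that actually occurs. Then (C2) holds. Hence, our lower bounds do not depend on how a program is divided into modes.

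The constructive results use a specific sensor. At times $0,T,2T,\ldots$, the robot obtains a *scan*. For each $e\in\mathbb S$, the scan gives the distance $\varrho(e)$ from $q$ to the first obstacle point in direction $e$, truncated at $\bar r$. The points $q+\varrho(e)e$ with $\varrho(e)<\bar r$ are the *returns*. These results also use the following condition on the robot:

**(C3)** There exist $V>\bar v$, $\ell\ge0$, and a causal tracking law that maps every $V$-Lipschitz reference $\hat q$ with $\hat q(0)=0$ to a robot motion with $\|q-\hat q\|\le\ell$. This map is continuous for uniform convergence on bounded intervals.

Section VIII verifies (C3) for standard models. All margins are measured in units of

$$\delta\triangleq\rho+\ell+VT .$$

The objective is a safe controller whose largest number of switches, over all scenarios, is as small as possible. The controller may depend on $M$, $\bar v$, and $\rho$.

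## V. A Lower Bound on the Number of Switches

The next result makes no assumption on the robot's dynamics, speed, or input bounds.

**Theorem 1.** For every safe controller satisfying (C1) and (C2), there is a scenario with at least $M-1$ switches in which every obstacle has constant velocity.

*Proof.* Park the first obstacle at a point $c$ with $\|c\|>\bar r+\rho$, and let $\tau_1=0$. Suppose that the scenario $y=(y_1,\ldots,y_{i-1})$ has at least $i-2$ switches in $(0,\tau_{i-1}]$, where $2\le i\le M$.

For $e\in\mathbb S$, define

$$y^e(t)\triangleq c+\bar v(\tau_i-t)e .$$

The path $q(\cdot\,;y)$ is bounded on $[0,\tau_{i-1}]$. Thus, we can choose $\tau_i>\tau_{i-1}$ so large that $\bar v\tau_i>\|c\|$ and

$$\|y^e(t)-q(t;y)\|>\bar r+\rho\qquad\text{for all }e\in\mathbb S,\ t\in[0,\tau_{i-1}].$$

Every scenario $(y,y^e)$ is then indistinguishable from $y$ up to time $\tau_{i-1}$. By (C1), each has at least $i-2$ switches in $(0,\tau_{i-1}]$.

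Suppose that none of these scenarios has a switch in $(\tau_{i-1},\tau_i]$. Since the controller is safe, (C2) shows that the robot path is continuous on $\mathbb S\times[0,\tau_i]$. Since $y^e(\tau_i)=c$, Proposition 1 yields a collision, which is a contradiction.

Hence, some $e$ produces a switch in $(\tau_{i-1},\tau_i]$. Let $y_i=y^e$ for that $e$. Induction up to $i=M$ completes the proof. ∎

**Remark 1.** The bound $M-1$ persists, without constant velocities, if the centers must stay at least $\rho$ apart. This rules out overlap when the robot is at least as large as an obstacle.

To see this, park the obstacles one after another at $c_i=c+(i-1)\rho a$. At stage $i$, let $I$ be the segment from $c_1$ to $c_{i-1}$. The new obstacle waits at $c+De$, with $D$ large, until the earlier stages are complete. It then moves straight toward its nearest point of $I$ and stops at distance $\rho$ from $I$.

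Consider the path that continues from there to $I$ and then along $I$ to $c$. It depends continuously on $e$, and each of its points is within $\rho$ of an obstacle center. It therefore replaces the last homotopy in the proof of Proposition 1, and a switch is again forced. Afterward, the obstacle moves to $c_i$ while keeping distance $\rho$ from $I$.

## VI. A Safe Control with $M-1$ Switches

We construct a reference $\hat q$ and track it using (C3). A continuous initial mode is used until two separate obstacles are detected. One switch disposes of both. Each remaining obstacle then costs at most one switch, and between switches the reference is open loop.

### A. The Initial Mode

Let $t_1$ be the first scan time at which two returns are more than $2\rho$ apart, with $t_1=\infty$ if there is none. At each earlier scan, compute

$$m\triangleq\inf_{e\in\mathbb S}\varrho(e),\qquad \nu\triangleq\int_{\mathbb S}\big(\bar r-\varrho(e)\big)e\,{\rm d}e ,$$

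and, until the next scan, let

$$\dot{\hat q}=-V\min\{1,\,2-2m/\bar r\}\,\frac{\nu}{\|\nu\|}.\tag{4}$$

If there is no return, let $\dot{\hat q}=0$.

**Proposition 3.** Assume (C3) and $\bar r\ge60\delta V/(V-\bar v)$. Then (4) is well defined and depends continuously on the robot and obstacle positions at the scan. Furthermore, $\|y_i(t)-\hat q(t)\|\ge\bar r/4$ for all $i$ and all $t\le t_1$.

*Proof.* The distance bound holds at $t=0$. Suppose that it holds at a scan time $kT<t_1$. Every obstacle point is then at least $\bar r/4-\delta\ge\bar r/5$ from $q(kT)$.

By (2), any two return directions differ by at most $20\rho/\bar r$. If there is a return, then the return directions have positive measure, and $\nu$ is a positive multiple of a weighted average of them. Thus, $\nu\ne0$, and (2) shows that $\nu/\|\nu\|$ is within $40\rho/\bar r$ of every return direction.

If $\|y_i-\hat q\|>\bar r/3$ at time $kT$, then this distance remains at least $\bar r/3-2VT\ge\bar r/4$ until the next scan.

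Otherwise, $\|y_i-q\|\le\bar r/2$ at time $kT$. Then $m\le\bar r/2$, and the direction of $y_i(kT)-q(kT)$ is a return direction, even if obstacle $i$ is hidden. Until the next scan, $y_i(t)-\hat q(t)$ differs from that vector by at most $2\delta$. By (2), its direction is within $60\delta/\bar r$ of $\nu/\|\nu\|$. Hence, almost everywhere,

$$\tfrac{\rm d}{{\rm d}t}\|y_i-\hat q\|\ge V(1-60\delta/\bar r)-\bar v\ge0,$$

which extends the bound to the next scan.

For continuity, note that $m$ is the truncated distance to the obstacles. Also, $\varrho(e)$ is continuous in the positions unless the ray is tangent to an obstacle, and such directions have measure zero. Dominated convergence shows that $\nu$ is continuous. Finally, (4) tends to zero as $m\to\bar r$. ∎

If $t_1<\infty$, then the controller makes its first switch at $t_1$. It takes two returns $n,n'$ that are more than $2\rho$ apart, and thus lie on different obstacles. Since $d\ge2$, it can choose a unit vector $a$ such that

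$$a^{\rm T}\big(n-\hat q(t_1)\big)\le0,\qquad a^{\rm T}\big(n'-\hat q(t_1)\big)\le0 .\tag{5}$$

The next two subsections give two ways to continue.

### B. Detours for Any Speed Advantage

Let $1<\Lambda\le(V/\bar v)^{1/3}$, and define

$$w\triangleq\frac V\Lambda,\qquad \beta\triangleq\sqrt{1-\Lambda^{-2}},\qquad \gamma\triangleq\frac{\beta}{2\Lambda^2},\qquad \varepsilon\triangleq\Lambda^{1/M}-1 .$$

Let $H$ and $K$ be as in (3), and let $G\triangleq12\Lambda^2K/\gamma$. Given $R_1>0$, let $R_k\triangleq R_1/G^{k-1}$.

The reference is the image of a straight motion under a change of coordinates. Specifically, let

$$\xi(t)\triangleq\hat q(t_1)+w(t-t_1)a,\qquad \hat q(t)\triangleq\Phi_k(\xi(t))\ \text{ for } t_k\le t\le t_{k+1},\tag{6}$$

where $\Phi_1$ is the identity.

For $k\ge2$, the switching time $t_k$ is the first scan time after $t_{k-1}$ at which a return $n$ satisfies $\|n-q\|\le R_k$. Choose such a return, and let

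$$z\triangleq\Phi_{k-1}^{-1}(n)-\xi(t_k),\qquad \lambda_k\triangleq2\Lambda R_k .$$

Then let $\Phi_k\triangleq\Phi_{k-1}\circ S_k$, where

$$S_k(x)\triangleq\begin{cases}x,&a^{\rm T}z\le0,\\[2pt] \xi(t_k)+\lambda_kH\!\left(\dfrac{x-\xi(t_k)}{\lambda_k}\right),&a^{\rm T}z>0.\end{cases}\tag{7}$$

Thus, an obstacle that is ahead in the old coordinates is behind in the new ones.

**Proposition 4.** Assume (C3) and $10G^{M+1}\delta\le R_1\le\bar r$. Assume that every obstacle point is at least $R_1/2$ from $\hat q$ at the scan time $t_1$. Call an obstacle *passed* if one of its points satisfies $\|n(t)-\xi(t)\|\ge\gamma R_1$ for all $t\ge t_1$. Then (6) and (7) avoid collisions for all $t\ge t_1$. The number of switches after $t_1$ is at most the number of obstacles that are not passed.

*Proof.* We consider $\Phi_k$ for $k\le M+1$; the count at the end shows that no larger index occurs. By Proposition 2, $\Phi_k$ and $\Phi_k^{-1}$ are $\Lambda$-Lipschitz. Since $S_k$ fixes $\xi(t_k)$, the reference is continuous and $V$-Lipschitz. Note that $R_k\ge10\delta$ for $k\le M+2$.

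First, we prove safety. Let $\hat m(t)$ be the distance from $\hat q(t)$ to the union of the obstacles, which is $2V$-Lipschitz. We claim that

$$\hat m(t)\ge R_k/2\qquad\text{for }t_{k-1}\le t\le t_k,\tag{8}$$

where $t_k=\infty$ is allowed. By hypothesis or induction, $\hat m(t_{k-1})\ge R_{k-1}/2\ge R_k$. The nearest obstacle point is visible whenever it is in range, so $\hat m>R_k-\ell$ at every scan strictly between $t_{k-1}$ and $t_k$. Hence, $\hat m\ge R_k-\ell-2VT\ge R_k/2$ on the whole interval. Since $R_k/2>\rho+\ell$, (8) excludes collisions.

Next, consider the return $n$ that causes the switch at $t_k$. By (8), $R_k/2\le\|n-\hat q(t_k)\|\le2R_k$, so

$$R_k/(2\Lambda)\le\|z\|\le\lambda_k .$$

By Proposition 2, the vector $\Phi_k^{-1}(n)-\xi(t_k)$ has norm $\|z\|$ and nonpositive inner product with $a$. The point $\Phi_k^{-1}(n(t))$ has speed at most $\Lambda\bar v\le w/\Lambda$. Thus, with $s=t-t_k\ge0$, inequality (1) gives

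$$\|\Phi_k^{-1}(n(t))-\xi(t)\|\ge\sqrt{\|z\|^2+w^2s^2}-ws/\Lambda\ge\beta\|z\| .$$

Consequently,

$$\|n(t)-\Phi_k(\xi(t))\|\ge\gamma R_k\qquad\text{for all }t\ge t_k.\tag{9}$$

A passed obstacle satisfies (9) with $k=1$.

Finally, we show that an obstacle satisfying (9) causes no switch after $t_k$. The map $S_j$ moves each point by at most $2K\lambda_j$. Hence, for all $l>k$ and all $x$,

$$\|\Phi_l(x)-\Phi_k(x)\|\le\sum_{j>k}4\Lambda^2KR_j\le8\Lambda^2KR_{k+1}.$$

Since $\gamma R_k=12\Lambda^2KR_{k+1}$, every point of that obstacle remains at distance at least

$$4\Lambda^2KR_{k+1}-2\rho-\ell>R_{k+1}$$

from the robot. All later triggering radii are at most $R_{k+1}$. Thus, passed obstacles cause no switch, and every other obstacle causes at most one. ∎

### C. A Maximum of Cone Barriers for Fast Robots

The preceding rule needs a very long range. If $V\ge10M\bar v$, then a quadratic range suffices. In this subsection, let

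$$w\triangleq V/\sqrt2\ge7M\bar v,\qquad L\triangleq50M^2\delta,\qquad v_j\triangleq w\big(a+\tfrac jMa^\perp\big),\quad j=0,\ldots,M .$$

In mode $j$, the reference moves with velocity $v_j$. Define the convex sets

$$\mathcal K_j(\kappa)\triangleq\{z:\ \|z-sv_j\|\le\kappa+\bar vs\ \text{ for some }s\ge0\},\qquad \mathcal K_j\triangleq\mathcal K_j(\delta).$$

These are the relative positions from which an obstacle could intercept the motion, as in reachability-based velocity obstacles [21]. If $z\in\mathcal K_j(\kappa)$ with parameter $s$, then $(w-\bar v)s\le a^{\rm T}z+\kappa$. Hence,

$$\tfrac67ws\le a^{\rm T}z+\kappa,\qquad \bar vs\le\frac{a^{\rm T}z+\kappa}{6M}.\tag{10}$$

Mode $j$ is *blocked* if an obstacle meets $\hat q+(\mathcal K_j\cap\{a^{\rm T}z\le2L\})$. It is *urgent* if an obstacle meets $\hat q+(\mathcal K_j\cap\{a^{\rm T}z\le L\})$.

By (10), both sets lie within $4L$ of $\hat q$. They are convex and contain $q$. Thus, if $\bar r\ge5L$, an obstacle meets one of them if and only if a return lies in it, so occlusion does not affect these tests.

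The controller starts in mode $0$ at $t_1$. At each later scan, if the current mode is urgent and some mode is unblocked, then it switches to an unblocked mode. The tests are sign tests on $M+1$ barrier functions, and the switch selects one of them by a hard maximum.

**Proposition 5.** Assume (C3), $V\ge10M\bar v$, and $\bar r\ge5L$. Assume that all obstacle centers are at least $10L$ from $\hat q$ at the scan time $t_1$. Then this rule avoids collisions for all $t\ge t_1$, and each obstacle causes at most one switch after $t_1$. An obstacle that has a point $n$ with $a^{\rm T}(n-\hat q)\le0$ at $t_1$ causes none.

*Proof.* We begin with three observations.

(i) For every obstacle point $n$, the coordinate $a^{\rm T}(n-\hat q)$ decreases at a rate between $6w/7$ and $8w/7$.

(ii) While mode $j$ is active, a point outside $\hat q+\mathcal K_j$ stays outside. Indeed, membership at time $t$ with parameter $s$ implies membership at an earlier time $t'$ with parameter $s+t-t'$.

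(iii) At most $34M^2\delta/(wT)$ scans have all modes blocked. At such a scan, some obstacle blocks two modes $j\ne j'$. Its relative center $z$ then lies in $\mathcal K_j(2\delta)\cap\mathcal K_{j'}(2\delta)$. The vector $a^\perp-\frac jMa$ is orthogonal to $v_j$ and has norm at most $\sqrt2$, so (10) gives

$$\big|(a^\perp-\tfrac jMa)^{\rm T}z\big|\le\sqrt2\Big(2\delta+\frac{|a^{\rm T}z|+2\delta}{6M}\Big).$$

The same bound holds for $j'$. Subtracting yields $|a^{\rm T}z|\le6M\delta+\frac12|a^{\rm T}z|+\delta$, and thus $|a^{\rm T}z|\le14M\delta$. By (i), each obstacle satisfies this for a time at most $33M\delta/w$. Since $\delta\ge wT$, that interval contains at most $34M\delta/(wT)$ scans. Summing over the obstacles proves (iii).

Now suppose that the first collision occurs at time $t_*$, with obstacle $i$. Let $j$ be the last mode selected before $t_*$, at time $t_0$. This mode was unblocked at $t_0$; for $t_0=t_1$, this follows from the initial distances.

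Since $\|y_i-\hat q\|\le\delta$ at $t_*$, (ii) shows that $y_i-\hat q\in\mathcal K_j$ throughout $[t_0,t_*]$. Therefore, $a^{\rm T}(y_i-\hat q)$ exceeds $2L$ at $t_0$ and is at most $\delta$ at $t_*$. By (i), mode $j$ is urgent at no fewer than

$$\frac{7(L-\delta)}{8wT}-1>\frac{34M^2\delta}{wT}$$

scans in $(t_0,t_*)$. No switch occurs at these scans, so all modes are blocked at each of them. This contradicts (iii).

Next, suppose that an obstacle causes a switch by making the current mode urgent. By (i), all its points satisfy $a^{\rm T}(n-\hat q)\le L+2\rho\le2L$ from then on. The mode chosen at this switch, and at every later switch, is unblocked. Hence, the whole obstacle lies outside the chosen set $\hat q+\mathcal K_j$, and by (ii) it never makes a mode urgent again.

Finally, consider an obstacle as in the last statement. All its points have $a^{\rm T}(n-\hat q)\le2\delta$ at $t_1$, whereas $\mathcal K_j\subset\{a^{\rm T}z\ge-\delta\}$. By (i), it can meet a set $\hat q+\mathcal K_j$ only within time $3.5\delta/w$ after $t_1$. During that time, its points remain at least $10L-7\delta>4L$ from $\hat q$. Thus, it never makes a mode urgent. ∎

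### D. The Exact Count

The following theorem is the main result.

**Theorem 2.** Assume (C3). There exists $C$, depending only on $V/\bar v$, such that the following holds for all $M\ge1$. Suppose that $\bar r$ is finite and that either

(a) $\bar r\ge C^{M^2}\delta$, or

(b) $V\ge10M\bar v$ and $\bar r\ge2000M^2\delta$.

Then, among safe controllers satisfying (C1) and (C2), the least possible worst-case number of switches is exactly $M-1$. It is attained by a controller that senses the obstacles only through the scans.

*Proof.* The lower bound is Theorem 1. For the upper bound, use the initial mode until $t_1$. The range condition of Proposition 3 holds in case (b), and it holds in case (a) for large $C$. If $t_1=\infty$, then the robot is safe and never switches. This is always so when $M=1$. Otherwise, choose $a$ as in (5).

In case (a), use Section VI-B with $\Lambda=(V/\bar v)^{1/3}$ and $R_1=\bar r/4$. Since $\varepsilon\ge(\log\Lambda)/M$,

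$$G\le24\Lambda^4\beta^{-1}\exp(\pi M/\log\Lambda).$$

Thus, $R_1\ge10G^{M+1}\delta$ for a suitable $C$. By Proposition 3, all obstacle points are at least $R_1/2$ from $\hat q(t_1)$. Inequalities (1) and (5), together with $\bar v\le w/\Lambda$, give

$$\|n(t)-\xi(t)\|\ge\beta R_1/2\ge\gamma R_1\qquad\text{for all }t\ge t_1,$$

and likewise for $n'$. Hence, two obstacles are passed. Proposition 4 gives safety with at most $M-2$ further switches.

In case (b), Proposition 3 places all centers at least $\bar r/4\ge10L$ from $\hat q(t_1)$. Proposition 5 and (5) give the same conclusion.

Condition (C1) holds because the controller uses only past scans. For (C2), consider a family that is indistinguishable up to time $s$ and has no switch in $(s,\tau]$. If $t_1\le s$, then all members have the same reference on $[0,\tau]$. Otherwise, all members use (4) on $[0,\tau]$, and continuity follows from Proposition 3 and (C3) by induction over the scans. ∎

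## VII. Known Initial Positions and Controller Libraries

### A. The Value of a Map

Suppose that the initial obstacle positions are known and that the controller may depend on them in any way. We also allow unlimited sensing. Thus, in (C1) and (C2), scenarios are now indistinguishable up to time $s$ only if they coincide on $[0,s]$.

Let $k_{\rm map}(D)$ be the least $k$ with the following property. For every placement of $M$ obstacles at distances at least $D$, some safe controller for that placement never switches more than $k$ times.

Let $\alpha\triangleq\arcsin(\bar v/V)$. Let $\sigma(\alpha)$ be the fraction of $\mathbb S$ occupied by a cap of angular radius $\alpha$, and let $N_\alpha$ be the least number of open caps of that radius that cover $\mathbb S$.

**Theorem 3.** Assume (C3), and assume that the robot's speed cannot exceed $V$. Then, for all sufficiently large $D$,

$$\lfloor M/N_\alpha\rfloor\le k_{\rm map}(D)\le\lfloor M\sigma(\alpha)\rfloor .\tag{11}$$

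The upper bound is attained using only the initial positions and finite-range scans.

*Proof.* For the upper bound, choose $\alpha'\in(\alpha,\pi/2)$ with $\lfloor M\sigma(\alpha')\rfloor=\lfloor M\sigma(\alpha)\rfloor$. By averaging, some direction $a$ is within angle $\alpha'$ of at most this many initial positions.

Use Section VI-B from $t_1=0$, with $\Lambda$ so close to $1$ that $\alpha_w\triangleq\arcsin(\bar v/w)<\alpha'$, and with $R_1=10G^{M+1}\delta$. Every obstacle outside that cap satisfies

$$\|y_i(t)-wta\|\ge\|y_i(0)-wta\|-\bar vt\ge D\sin(\alpha'-\alpha_w).$$

For large $D$, these obstacles are passed, and Proposition 4 applies.

For the lower bound, choose $e_1,\ldots,e_{N_\alpha}\in\mathbb S$ whose open $\alpha$-caps cover $\mathbb S$. By compactness, their closed caps of some radius $\alpha''<\alpha$ also cover it. Let $\tau_0=0$. For $l=1,\ldots,\lfloor M/N_\alpha\rfloor$, choose $s_l$ and $\tau_l$ such that

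$$s_l\cos\alpha''\ge D,\qquad \tau_{l-1}+\frac{s_l\sin\alpha''}{\bar v}\le\frac{s_l}V,\qquad \tau_l=\tau_{l-1}+\frac{2s_l}{\bar v}.$$

This is possible because $\sin\alpha''<\bar v/V$. Place group $l$ at the points $(s_l\cos\alpha'')e_i$, and park any remaining obstacles far away.

Fix a safe controller, and suppose that the motions of groups $1,\ldots,l-1$ have been chosen. For $p\in\mathcal B(s_l)$, let each obstacle of group $l$ wait until $\tau_{l-1}$, move straight to $p$ at speed $\bar v$, and stay there. Later groups remain still.

The whole group reaches $p$ by time $\tau_l$. Moreover, if $\|p\|=s_l$, then one member starts within $s_l\sin\alpha''$ of $p$, and thus arrives by time $s_l/V$.

Suppose that no $p$ produces a switch in $(\tau_{l-1},\tau_l]$. Then the robot path $q(t;p)$ is continuous by (C2). We adapt the fixed-point argument of [8, Theorem 7]. Let $\Pi$ denote nearest-point projection onto the compact convex set $\mathcal B(s_l)\times[0,\tau_l]$. By Brouwer's theorem, the map

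$$(p,t)\mapsto\Pi\Big(q(t;p),\ t+\frac{s_l-\|q(t;p)\|}{V}\Big)$$

has a fixed point $(p,t)$. There are three cases.

- The case $t=0$ is impossible, because $q(0;p)=0$.
- If $0<t<\tau_l$, then $\|q(t;p)\|=s_l$ and $q(t;p)=p$. The speed limit gives $t\ge s_l/V$, so an obstacle is at $p$.
- If $t=\tau_l$, then $\|q(t;p)\|\le s_l$ and $q(t;p)=p$, and the whole group is at $p$.

The last two cases contradict safety. Hence, some $p$ produces a switch in $(\tau_{l-1},\tau_l]$. Fix it and continue with the next group. By (C1), the earlier switches are retained. ∎

A maximal $\alpha$-separated subset of $\mathbb S$ shows that $N_\alpha\le1/\sigma(\alpha/2)\le2^{d-1}/\sigma(\alpha)$. Thus, up to rounding and constants depending on $d$, both sides of (11) have order $M(\bar v/V)^{d-1}$. In the plane, (11) reads

$$\left\lfloor\frac{M}{\lfloor\pi/\alpha\rfloor+1}\right\rfloor\le k_{\rm map}(D)\le\left\lfloor\frac{M\alpha}{\pi}\right\rfloor .$$

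For a fast robot, most of the $M-1$ switches in Theorem 2 are therefore caused by the lack of a map.

### B. The Size of a Library

Another way to combine barrier functions is to keep several controllers, each valid on its own set, and to select one of them. We now bound the size of such a library.

Call a controller with unlimited sensing *continuous* if $(y,t)\mapsto q(t;y)$ is continuous wherever $y$ has no collision in $[0,t]$. Here, scenarios carry the topology of uniform convergence on bounded intervals, and initial positions may vary. A library of continuous controllers is *complete at distance $D$* if every scenario of $M$ obstacles that start at distances at least $D$ is collision free under at least one member. The selection may depend on the entire future of the scenario.

**Theorem 4.** Let $M\ge2$, and assume (C3). For all sufficiently large $D$, the smallest complete library has $M$ members if $d$ is even and $M+1$ members if $d$ is odd. The lower bounds hold for every robot and every $D>\rho$.

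*Proof.* Let $X\triangleq\mathbb S^M$. For $e=(e_1,\ldots,e_M)\in X$, let $y_i^e(t)\triangleq(D-\bar vt)e_i$. All obstacles reach the origin at $\tau=D/\bar v$.

Consider a complete library with $N$ members. Let $U_j\subset X$ be the set on which member $j$ has no collision in $[0,\tau]$. By continuity and compactness of $[0,\tau]$, each $U_j$ is open. These sets cover $X$.

On $U_j$, the direction of $y_i^e(t)-q_j(t;y^e)$ is a homotopy from the $i$th coordinate projection to a map that does not depend on $i$. Let $\chi_i\in H^{d-1}(X;\mathbb Q)$ be the pullback of a generator under that projection. Then $\zeta_i\triangleq\chi_i-\chi_1$ vanishes on every $U_j$. By the relative cup product, every product of $N$ such classes is zero.

The remaining computation is the one used for the higher topological complexity of spheres [16]. The product $\zeta_2\cdots\zeta_M$ contains the term $\chi_2\cdots\chi_M$ and is nonzero, so $N\ge M$. If $d$ is odd, then the classes commute and

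$$\zeta_2^2\zeta_3\cdots\zeta_M=-2\chi_1\cdots\chi_M\ne0,$$

so $N\ge M+1$.

For the upper bounds, let member $j$ track $Vta_j$, where the $a_j$ are distinct unit vectors. Suppose that one obstacle hits member $j$ at time $t$ and member $j'\ne j$ at time $s$. Then $t,s\ge(D-\delta)/(2V)$, and (1) gives

$$2\delta+\bar v|t-s|\ge V\|ta_j-sa_{j'}\|\ge\bar v|t-s|+V\sqrt{ts}\,\|a_j-a_{j'}\|\cos\alpha .$$

This is impossible for large $D$. Thus, each obstacle defeats at most one member, and $M+1$ fixed directions suffice.

If $d$ is even, then there is an orthogonal matrix $J$ with $J^2=-I$. Let $e\triangleq y_1(0)/\|y_1(0)\|$, and let $a_j\triangleq e\cos\theta_j+Je\sin\theta_j$ for $M$ distinct angles $\theta_j\in[\pi/2,\pi]$. These members are continuous. By (1), obstacle $1$ stays at least $D\cos\alpha>\delta$ from each reference, so it defeats none of them. The other $M-1$ obstacles cannot defeat all $M$ members. ∎

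Thus, no choice of continuous feedback laws yields a complete library that is more than one member smaller than a library of blind straight-line motions.

## VIII. Application to Robot Models and Soft-Maximum Control

### A. Integrator Chains

Consider $q^{(r)}=u$ with $r\ge2$, starting from rest. The case $r=2$ is the design model for the quadrotor in [1]. Let $\eta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Extend $\hat q$ by zero to negative times. For $T_0>0$, define

$$\tilde q(t)\triangleq\int_0^1\eta'(s)\,\hat q(t-T_0s)\,{\rm d}s .$$

Then

$$\|\dot{\tilde q}\|\le V,\qquad \|\tilde q-\hat q\|\le VT_0,\qquad \|\tilde q^{(r)}\|\le VT_0^{1-r}\int_0^1|\eta^{(r)}(s)|\,{\rm d}s .$$

Hence, $u=\tilde q^{(r)}$ verifies (C3) with $\ell=VT_0$. Any positive input bound is met by taking $T_0$ large. The input is infinitely differentiable in time, even at switches. The unavoidable discontinuity lies in its dependence on the data.

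### B. Ground Robot

Consider the ground robot of [1], starting from rest and allowed to reverse:

$$\dot q=ve_\theta,\qquad \dot v=u_1,\qquad \dot\theta=u_2,$$

where $e_\theta\triangleq[\cos\theta\ \ \sin\theta]^{\rm T}$ and $e_\theta^\perp\triangleq[-\sin\theta\ \ \cos\theta]^{\rm T}$. For $\ell_0>0$, let

$$u_2=(e_\theta^\perp)^{\rm T}\dot{\tilde q}/\ell_0,\qquad u_1=e_\theta^{\rm T}\ddot{\tilde q}+\ell_0u_2^2 .$$

Then $v=e_\theta^{\rm T}\dot{\tilde q}$ and $q+\ell_0(e_\theta-e_{\theta(0)})=\tilde q$. Thus, (C3) holds with $\ell=VT_0+2\ell_0$, and $|v|\le V$. Since $|u_2|\le V/\ell_0$ and $|u_1|\le\|\ddot{\tilde q}\|+V^2/\ell_0$, any positive input bounds are met by taking $T_0$ and $\ell_0$ large.

### C. Soft-Maximum Control

The last result shows that, if perception is continuous, no tuning makes the guarantee in [1] unconditional, even for two obstacles.

**Corollary 1.** Consider the control of [1], where the safe set is the set of collision-free states and $r$ is the relative degree. Assume that each perception function $b_k$ and its state derivatives up to order $r$ are jointly continuous in the state and in the robot state and obstacle positions at time $kT$. Let

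$$y_1\equiv c,\qquad y_2^e(t)=c+(D-\bar vt)e,\qquad D>\max\{\|c\|,2\rho\},$$

and let $\tau\triangleq(D-2\rho)/\bar v$. Then, for some $e\in\mathbb S$, either the hypotheses of [1, Theorem 2] fail or the closed-loop solution does not exist on $[0,\tau]$.

*Proof.* Suppose otherwise. By [1, Theorem 2], every solution is unique and collision free.

In the notation of [1], the control is a continuous expression in the multiplier $\max\{0,-\omega/d\}$. Assumption (A5) there gives $\omega>0$ wherever the denominator vanishes, so the multiplier is zero near such points. By induction over the scan intervals, the closed-loop vector field is jointly continuous in time, state, and $e$. Its unique solutions therefore depend continuously on $e$. Since $\|y_2^e(\tau)-c\|=2\rho$, Proposition 1 gives a collision, which is a contradiction. ∎

The continuity assumption matters here. A scanner with finitely many ideal rays is discontinuous when a ray grazes an obstacle, and such events count as switches in Theorem 1.

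## IX. Concluding Remarks

In open space, a robot that can track references faster than the obstacles, and has a long enough finite sensing range, needs exactly $M-1$ switches to avoid $M$ unmapped balls. Memory, time variation, and stronger actuation cannot lower this number. The input can nevertheless be smooth in time, and feedback is needed after the first switch only to make the later ones.

These are worst-case results. They do not bound collision probabilities, which may be small for a well-designed continuous controller, and they do not explain the particular frequencies reported in [1]. We have not determined the least range at which $M-1$ switches suffice, or closed the constant-factor gap in (11). Open space is also essential to a finite count. In a bounded convex workspace, the argument of [8] can be repeated indefinitely, and the quantity to determine is a switching rate.

## Appendix: Proofs of Propositions 1 and 2

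*Proof of Proposition 1.* Suppose that the conclusion fails. Then

$$F_t(e)\triangleq y^e(t)-q^e(t),\qquad G_t(e)\triangleq c-q^e(t)$$

are homotopies of maps from $\mathbb S$ to $\mathbb R^d\setminus\{0\}$. Since $D>\|c\|$, the map $F_0(e)=c+De$ has degree one. The map $G_0$ is constant and has degree zero.

Every point of the segment from $c$ to $y^e(\tau)$ is within $\rho$ of an endpoint, so $q^e(\tau)$ is not on that segment. Thus, the straight-line homotopy from $F_\tau$ to $G_\tau$ avoids zero. This contradicts the homotopy invariance of degree. ∎

*Proof of Proposition 2.* The map $H$ rotates each sphere about the origin, and its inverse is $z\mapsto Q_{-\theta(\|z\|)}z$. This gives (a) and (b).

For (c), let $0<\|z\|\le\|z'\|$. Then

$$\|H(z)-H(z')\|\le\|z-z'\|+\|z\|\,\big|\theta(\|z\|)-\theta(\|z'\|)\big|\le\|z-z'\|+\varepsilon\|z\|\log\frac{\|z'\|}{\|z\|}.$$

The last term is at most $\varepsilon(\|z'\|-\|z\|)\le\varepsilon\|z-z'\|$. The case $z=0$ follows from (a), and the same argument applies to $H^{-1}$. ∎
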